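# The Critical Depth of Transport Quasi-Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transport quasi-Monte Carlo passes a scrambled net of $n$ points through $K$ layers, each a lower-triangular affine map followed by increasing elementwise transformations. Existing error bounds concern one fixed map. We ask how many layers can be stacked before some choice of weights cancels the advantage of the net. For the Beta-mixture maps of Liu (2024), in every fixed dimension $d\ge2$, the answer is $\exp(\Theta(\sqrt{\log n}))$. Up to factors $n^{o(1)}$, the worst-case variance for estimating the distribution function is $n^{-1-1/d}K^{\Theta(\log K)}$, until it reaches the Monte Carlo level $1/n$. For linear splines with unrestricted weights we determine the exponent exactly: the depth factor is $K^{\frac{d-1}{4}\log_2K}$. This slow growth depends on all layers sharing one variable ordering. If the ordering may be reversed, order $\log n$ layers suffice to cancel the advantage.

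## 1 Introduction

Many statistical computations reduce to an expectation under a distribution on $\mathbb R^d$. Averaging over $n$ independent draws gives a variance of order $1/n$. Randomized quasi-Monte Carlo (RQMC) does better by spreading its points evenly over the unit cube. For a general distribution the points must first be transported to $\mathbb R^d$, and the transport may undo the gain. Andral (2024), for instance, observed only modest improvement when RQMC points were fed to standard normalizing flows.

Liu (2024) designed a flow for this purpose. It alternates lower-triangular affine maps with increasing elementwise maps built from Beta mixtures. By verifying the boundary growth condition of Owen (2006), Liu obtained a root mean square error (RMSE) of $O(n^{-1+\varepsilon})$ for smooth integrands, and suggested adding layers until the fit is adequate. Zeng and Chen (2026) and Chen and Yu (2026) proved the same rate for flow matching and diffusion transports. The latter authors list the dependence on the number of steps as an open problem. For the indicator of a fixed regular set, He and Wang (2015) obtained a variance of $O(n^{-1-1/d})$.

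However, the constants in these results depend on the map. We show in Section 5 that the constant in the $n^{-1+\varepsilon}$ bound can grow exponentially with depth, even for bounded weights. Counting linear regions gives bounds that are free of the weights but again exponential in depth (Raghu et al., 2017), and general networks attain such growth (Montúfar et al., 2014; Telgarsky, 2016). Neither approach gives a guarantee beyond depth of order $\log n$. Neither uses triangularity, which enters Liu's construction as a way to compute the Jacobian.

This paper determines how deep the triangular flow can be. Our first contribution is a variance bound, uniform over the parameters, that grows only like $K^{O(\log K)}$. It implies that every map of polylogarithmic depth retains the variance $n^{-1-1/d+o(1)}$, which is the worst-case rate for a single layer. Our second contribution is a matching construction, which shows that growth of order $K^{\Omega(\log K)}$ occurs and that the advantage of RQMC can disappear at depth $\exp(C\sqrt{\log n})$. For linear splines the two bounds have the same leading constant.

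The upper bound halves the sequence of layers, as in Gusfield's (1980) bound for parametric shortest paths. Quasi-polynomial growth is also sharp for that problem (Carstensen, 1983; see Gajjar and Radhakrishnan, 2019). We handle smooth layers with holomorphic charts, in the spirit of Yomdin (1991). The lower bound combines sawtooth compositions with the device of computing and then uncomputing an intermediate value (Bennett, 1973).

Section 2 collects background, and Section 3 defines the maps and their worst-case variance. Section 4 contains the analysis and ends with the main theorem. Section 5 discusses other integrands and the limits of the result.

## 2 Background

### 2.1 Scrambled nets

Let $\mathbf u_1,\dots,\mathbf u_n$ be a $(t,m,d)$-net in base $b$, with $n=b^m\ge2$, randomized by nested uniform scrambling (Owen, 1995). Write $\mathrm{Var}_n(h)$ for the variance of $n^{-1}\sum_ih(\mathbf u_i)$. A *cell of level* $\mathbf k$ is a product of $b$-adic intervals of lengths $b^{-k_j}$. Every cell of volume at least $b^t/n$ contains exactly its share of the points.

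For $\emptyset\ne v\subseteq1{:}d$ and $\mathbf k\in\mathbb N_0^v$, let $\mathcal H_{v,\mathbf k}$ be the following Haar space. Its functions depend on $\mathbf u_v$, are constant on cells of level $\mathbf k+\mathbf 1$, and integrate to zero in each $u_j$, $j\in v$, over every $b$-adic interval of length $b^{-k_j}$. Let $\sigma^2_{v,\mathbf k}$ be the squared norm of the projection of $h$ on this space. Owen (1997, 1998) proved that

$$
\mathrm{Var}_n(h)=\frac1n\sum_{v,\mathbf k}\Gamma_{v,\mathbf k}\,\sigma^2_{v,\mathbf k},\qquad
\Gamma_{v,\mathbf k}=\frac1n\sum_{i,i'}\prod_{j\in v}\frac{b\,I_{ii'j}(k_j+1)-I_{ii'j}(k_j)}{b-1},\tag{1}
$$

and that $0\le\Gamma_{v,\mathbf k}\le b^t\big(\frac{b+1}{b-1}\big)^d$. Here $I_{ii'j}(k)$ indicates that $u_{ij}$ and $u_{i'j}$ share their first $k$ digits. In particular,

$$
\mathrm{Var}_n(h)\le C\|h\|_2^2/n.\tag{2}
$$

### 2.2 Univalent functions

Let $T$ be an increasing real-analytic diffeomorphism of $\mathbb R$. Let $\rho_T(x)$ be the radius of the largest complex disc centered at $x$ on which $T$ has an injective holomorphic extension. This function is 1-Lipschitz, unless $T$ is affine, in which case it is infinite.

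For $r\le\rho_T(x)$, Koebe's theorems (Duren, 1983, Chapter 2) show that the image of the disc of radius $r$ contains the disc of radius $rT'(x)/4$ about $T(x)$, and that

$$
|T'(z)/T'(x)-1|\le C|z-x|/r\qquad\text{for }|z-x|\le r/2.\tag{3}
$$

It follows that $\rho_{T^{-1}}(T(x))\ge T'(x)\rho_T(x)/4$ and $\rho_{T_2\circ T_1}(x)\ge c\min\{\rho_{T_1}(x),\rho_{T_2}(T_1(x))/T_1'(x)\}$. We measure the nonlinearity of $T$ on an interval $J$ by $\kappa_T(J)=\int_J dx/\rho_T(x)$. Changing variables gives

$$
\kappa_{T^{-1}}(T(J))\le4\kappa_T(J),\qquad \kappa_{T_2\circ T_1}(J)\le C\{\kappa_{T_1}(J)+\kappa_{T_2}(T_1(J))\}.\tag{4}
$$

We also use the fact that a holomorphic function on a disc is injective if its derivative has positive real part.

## 3 Deep transport maps for RQMC

Let $G=F^{-1}$ be the Gaussian quantile function $\Phi^{-1}$ or the logit function, applied componentwise, and write $\mathbf z=G(\mathbf u)$. Following Liu (2024), consider

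$$
\tau=\tau^K\circ\cdots\circ\tau^1\circ G,\qquad \tau^k(\mathbf x)=T^k(L^k\mathbf x+\mathbf b^k).
$$

Each $L^k$ is lower triangular with positive diagonal, and $T^k$ applies a function $T^k_j$ to coordinate $j$. We say that the *weights are bounded by* $W\in[2,\infty]$ if all $|L^k_{ij}|$, $1/L^k_{jj}$ and $|b^k_j|$ are at most $W$.

Fix an integer $S\ge5$. The functions $T^k_j$ come from one of two families.

- **Beta sandwiches.** Here $T=F^{-1}\circ\Psi\circ F$, where $\Psi$ is any convex combination of $\mathrm{Beta}(\alpha,\beta)$ distribution functions with positive integer shapes and $\alpha+\beta\le S$. This is Liu's family, used there with $S=7$ and $S=10$.
- **Linear splines.** Here $T$ is any increasing piecewise linear bijection of $\mathbb R$ with at most $S$ knots.

For a given family and weight bound, define

$$
V(n,K)=\sup_\tau\ \sup_{\boldsymbol\theta\in(-\infty,\infty]^d}\mathrm{Var}_n\big(\mathbf 1\{\tau\le\boldsymbol\theta\}\big).
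$$

This is the best variance guarantee for the distribution function of $\tau(\mathbf u)$ that can be given before the map is trained. Both families contain the identity, so $V$ is nondecreasing in $K$. By (2), $V(n,K)\le C/n$.

Throughout, $d\ge2$. The letters $c$ and $C$ denote positive constants that depend only on $d,b,t,S$ and may change from line to line.

## 4 Theoretical analysis

We first reduce the upper bound to counting how often a set is crossed by lines parallel to the axes. We then state two conditions on the elementwise maps. One is used to bound the number of crossings, and the other to construct maps with many crossings.

### 4.1 Crossing condition

**Condition A (Few crossings).** The function $h$ on $(0,1)^d$ is an indicator. There are numbers $N_1,\dots,N_d\ge1$ and a measurable set $Z$ with the following property. Every line parallel to axis $j$ can be cut into at most $N_j$ intervals, and the interior of each either lies in $Z$ or carries a constant value of $h$.

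**Lemma 1.** *Under Condition A, $\mathrm{Var}_n(h)\le Cn^{-1}\{(N_1\cdots N_d/n)^{1/d}+|Z|\}$.*

*Proof.* Put $\eta=(b^tN_1\cdots N_d/n)^{1/d}$. By (2) we may assume $\eta\le1$. Choose integers $k_j\ge0$ with $\eta/N_j\le b^{-k_j}<b\eta/N_j$. Let $\Pi_j$ average in $u_j$ over the $b$-adic intervals of length $b^{-k_j}$, and let $\Pi=\Pi_1\cdots\Pi_d$. Cells of level $\mathbf k$ have volume at least $b^t/n$, so the net integrates $\Pi h$ exactly.

On a line parallel to axis $j$, set $h$ to zero on the intervals lying in $Z$. The result has at most $N_j$ jumps, so $\Pi_j$ changes it by at most $N_jb^{-k_j}\le b\eta$ in $L^1$. Integrating over lines gives $\|h-\Pi_jh\|_1\le b\eta+2|Z|$. Hence

$$
\|h-\Pi h\|_2^2\le\|h-\Pi h\|_1\le d(b\eta+2|Z|).
$$

Apply (2) to $h-\Pi h$. ∎

### 4.2 Sufficient conditions on transformations

**Condition B (Limited nonlinearity).** Every $T$ in the family is real-analytic and satisfies $|T(0)|\le C$, $c\le T'\le C$, and $\kappa_T([-X,X])\le C\log X$ for all $X\ge2$.

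By (4), the inverses then satisfy the same condition. The next two examples verify it for Beta sandwiches, uniformly in the mixture weights.

**Example 1 (Logit base).** Each Beta distribution function in the family satisfies $u(1-u)\Psi'\ge c\Psi$ on $(0,\frac12]$ and $u(1-u)\Psi'\ge c(1-\Psi)$ on $[\frac12,1)$. Also $c\le\Psi(\frac12)\le1-c$. These inequalities pass to mixtures. Therefore $|T(0)|\le C$ and $T'=u(1-u)\Psi'/\{\Psi(1-\Psi)\}\ge c$, where $u=F(x)$.

Both $\Psi$ and $1-\Psi$ have nonnegative coefficients in the Bernstein basis of degree $S$. Thus $T(x)=\log\{P_1(e^x)/P_2(e^x)\}$ for polynomials of degree at most $S$ with nonnegative coefficients. This gives $T'\le S$. It also shows that $T''(z)$ is a sum of terms

$$
\pm\frac1{4\sinh^2((z-\log y)/2)},
$$

one for each nonzero root $y$ of $P_1P_2$. Nonnegativity of the coefficients forces $|\arg y|\ge\pi/S$.

Let $\Sigma$ consist of $0$ and the numbers $\log|y|$, and put $\delta(x)=1+\mathrm{dist}(x,\Sigma)$. For $|z-x|\le c\delta(x)$ we have $|T''(z)|\le Ce^{-\delta(x)/2}$. This follows from the bound on $\arg y$ when $\delta(x)\le4$, and from $|\mathrm{Re}(z-\log y)|\ge\delta(x)/2$ otherwise. After decreasing $c$, we get $\mathrm{Re}\,T'>0$ on this disc, so $\rho_T\ge c\delta$. Since $|\Sigma|\le2S+1$, integration gives Condition B.

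**Example 2 (Gaussian base).** Write $T=\Lambda^{-1}\circ T_0\circ\Lambda$, where $\Lambda=\mathrm{logit}\circ\Phi$ and $T_0$ is the logit sandwich with the same $\Psi$. The function $\Lambda$ is odd. By the asymptotics of the Mills ratio,

$$
\Lambda'(z)=\frac{\Phi'(z)}{\Phi(z)\Phi(-z)}\sim z\qquad\text{as }z\to\infty\text{ in }|\arg z|\le\pi/8.
$$

Hence $\rho_\Lambda(x)\ge c(1+|x|)$ and $\Lambda'(x)\asymp1+|x|\asymp(1+|\Lambda(x)|)^{1/2}$. Example 1 gives $1+|T_0(y)|\asymp1+|y|$. It follows that $1+|T(x)|\asymp1+|x|$ and $T'\asymp1$. The bound on $\kappa_T$ follows from (4).

**Condition C (A bump near the identity).** The family contains maps $T_\epsilon$, for $|\epsilon|\le c$, with $\sup_x|T_\epsilon(x)-x-\epsilon\psi(x)|\le C\epsilon^2$. Here $\psi$ is either $\max(0,1-|x|)$ or a nonzero $C^1$ function with $|\psi|+|\psi'|\le Ce^{-|x|}$.

**Example 3 (Both families).** For splines, take $T_\epsilon(x)=x+\epsilon\max(0,1-|x|)$. For sandwiches, take $\Psi(u)=u+\epsilon u^2(1-u)^2$. The four Beta densities with $\alpha+\beta=5$ span the cubics and have average 1, so $\Psi$ is an admissible mixture for small $|\epsilon|$. Both bases satisfy $|G''(u)|\le C\min(u,1-u)^{-2}$. Taylor's formula then gives Condition C with $\psi=F^2(1-F)^2/F'$.

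### 4.3 Counting crossings

Restrict $\mathbf z$ to a line on which $z_j=s$ varies, and fix a coordinate $i$. Let $\xi_0=0$. Let $\xi_{2k-1}$ and $\xi_{2k}$ be the input and output of $T^k_i$. These $2K+1$ *states* satisfy

$$
\xi_{2k-1}=L^k_{ii}\,\xi_{2k-2}+a_k(s),\qquad \xi_{2k}=T^k_i(\xi_{2k-1}).\tag{5}
$$

The term $a_k$ collects the bias and the contributions of coordinates $1,\dots,i-1$, together with $L^1_{ii}z_i$ when $k=1$. By triangularity, it can be regarded as a given function of $s$.

Read in either direction, a step of (5) has the form $\xi_{\nu\pm1}=\phi(\xi_\nu)+a(s)$. The map $\phi$ is increasing, and is linear, a member of the family, or the inverse of a member. We call $a$ the *forcing* of the step.

A *thread* on a block of consecutive indices is the solution of (5) obtained by *pinning* one state of the block at a constant. For two threads $\xi,\gamma$ on the same block and real $s$,

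$$
\text{the sign of }\xi_\nu(s)-\gamma_\nu(s)\text{ does not depend on }\nu.\tag{6}
$$

Thus a comparison at any layer can be made at the middle of the block. We first use this for splines.

**Lemma 2.** *For linear splines, suppose that the forcings are affine on an interval $I$. For any thread on at most $2^\ell$ indices, $I$ can be cut into at most $P_\ell=(S+2)^{2\ell}2^{\ell(\ell-1)/2}$ intervals on which all states are affine.*

*Proof.* The case $\ell=0$ is trivial. Let $\xi$ be a thread on more than $2^\ell$ and at most $2^{\ell+1}$ indices. Split its block into consecutive parts $B'$ and $B''$ of size at most $2^\ell$, with the pin in $B'$. Let $\nu_0$ be the index of $B''$ adjacent to $B'$. By induction, $(S+1)P_\ell$ intervals make $\xi$ affine on $B'\cup\{\nu_0\}$.

For each $\nu\in B''$ and each knot of the step leading from $\nu$ away from $B'$, let $\gamma$ be the thread on $B''$ with $\gamma_\nu$ pinned at that knot. There are at most $S2^\ell$ such threads. By induction, each difference $\xi_{\nu_0}-\gamma_{\nu_0}$ is continuous with at most $(S+2)P_\ell$ affine pieces. That many cuts make it nonnegative or nonpositive on every interval.

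Make all these cuts. By (6), no state in $B''$ crosses one of these knots inside a resulting interval, so the states are successively affine there. The number of intervals is at most $(S+1)P_\ell+S(S+2)2^\ell P_\ell\le P_{\ell+1}$. ∎

For smooth layers we need a substitute for the fact that an affine function changes sign only once. For a compact interval $J$, let $\Delta(J)$ be the open disc with the same center and radius $|J|$. Note that $J'\subseteq J$ implies $\Delta(J')\subseteq\Delta(J)$.

**Lemma 3.** *Let $f$ be holomorphic on $\Delta(J)$ with $|f|\le e^E$, where $E\ge2$. Then $J$ can be cut into at most $CE^3$ intervals $J'$ such that*

$$
|f(\zeta)-f(s)|\le\tfrac12\big(|f(s)|+e^{-E}\big)\qquad\text{for all }s\in J',\ \zeta\in\Delta(J').\tag{7}
$$

*Proof.* Take $J=[-\frac12,\frac12]$. A Taylor polynomial $P$ of degree at most $q=\lceil CE\rceil$ approximates $f$ within $e^{-E}/20$ on $|\zeta|\le\frac34$. If $P=0$, four equal intervals suffice. Otherwise, start with these four intervals. Bisect until each interval $J'$ has length at most $e^{-2E}/12$, or lies at distance at least $20q|J'|$ from every zero of $P$. There are $O(E)$ scales and $O(q^2)$ bisections at each scale.

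We have $|\zeta-s|\le\frac32|J'|$. In the first case, Cauchy's estimate $|f'|\le4e^E$ gives (7). In the second, factoring $P$ gives $|P(\zeta)/P(s)-1|\le e^{3/40}-1<\frac1{10}$, which also gives (7). ∎

Now assume Condition B and $W<\infty$. For each index $\nu$, let $\rho_\nu(x)$ be the minimum of $1+|x|$ and the radii $\rho_\phi(x)$ of the steps leaving $\nu$. This function is 1-Lipschitz, and for $X\ge2$,

$$
\int_{-X}^X\frac{dx}{\rho_\nu(x)}\le C\log X,\qquad \min_{|x|\le X}\rho_\nu(x)\ge X^{-C}.\tag{8}
$$

The second bound follows from the first, because $\int_x^{x+1}dy/\rho_\nu(y)\ge\log(1+1/\rho_\nu(x))$.

Call a thread *$\eta$-tame on $J$* if its states extend holomorphically to $\Delta(J)$ and

$$
|\xi_\nu(\zeta)-\xi_\nu(s)|\le\eta\,\rho_\nu(\xi_\nu(s))\qquad\text{for all }\nu,\ s\in J,\ \zeta\in\Delta(J).
$$

Both tameness and (7) pass to subintervals.

**Lemma 4.** *Assume Condition B. Let $\eta=c_0/K$ and $D\ge C_0K\log W$, where $c_0$ is small and $C_0$ is large. Suppose that the forcings are real on $I$, and holomorphic and bounded by $e^D$ on $\Delta(I)$. Then $I$ can be cut into at most $D^{C\log(2K)}$ intervals on which the solution of (5) with $\xi_0=0$ is $\eta$-tame.*

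*Proof.* Every step has $\phi'\le CW$ and $|\phi(0)|\le C$. So for $s\in I$, passing between any two indices multiplies differences by at most $e^D$. It also maps $[-X,X]$ into $[-e^DX,e^DX]$ whenever $X\ge e^D$.

Put $\bar\ell=\lceil\log_2(2K+1)\rceil$ and $X_\ell=\exp\{2D(\bar\ell-\ell+1)\}$, so that $X_0\le e^{CD^2}$. Let $P_\ell$ now be the largest number of intervals needed to make a thread $\eta$-tame, over threads on at most $2^\ell$ indices pinned in $[-X_\ell,X_\ell]$. Clearly $P_0=1$. It suffices to prove $P_{\ell+1}\le D^CP_\ell$ for $\ell<\bar\ell$.

Take a thread $\xi$ counted by $P_{\ell+1}$, and define $B',B'',\nu_0$ as in Lemma 2. On $I$, its states lie in $[-X_\ell/2,X_\ell/2]$.

*Step 1: the partition.* For each $\nu\in B''$, cut $[-X_\ell,X_\ell]$ into intervals on which $\int dx/\rho_\nu\le\eta/2$, and call their endpoints *markers*. By the Lipschitz property, such an interval has length at most $(e^{\eta/2}-1)\rho_\nu(x)\le\eta\rho_\nu(x)$, for each of its points $x$. By (8), $CD^4$ markers suffice in total. Pinning a state at one of its markers defines a *marker thread* on $B''$.

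A common refinement with at most $CD^4P_\ell$ intervals makes $\xi|_{B'}$ and all marker threads $\eta$-tame. On the disc of each interval, $\xi_{\nu_0}$ is holomorphic, because its neighbor in $B'$ is tame. By (3) and tameness, $\xi_{\nu_0}$ and the marker threads are bounded there by $e^{CD^2}$.

Take $E$ to be a large multiple of $D^2$, and put $\delta=e^{-E}$. By (8) we can ensure that

$$
4e^D\delta\le\eta\,\rho_\nu(x)\qquad\text{for all }\nu\text{ and }|x|\le X_0.\tag{9}
$$

Apply Lemma 3 to all pairwise differences, at index $\nu_0$, among $\xi$ and the marker threads. This leaves at most $D^CP_\ell$ intervals. Fix one of them, $J$, and a point $s\in J$.

*Step 2: two neighboring threads.* Order the threads by their values at index $\nu_0$ and parameter $s$. Let $\gamma^-$ be the highest marker thread with value at most $\xi_{\nu_0}(s)$. Let $\gamma^+$ be the lowest with value at least $\xi_{\nu_0}(s)+4\delta$.

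For $\nu\in B''$, write $x_\nu=\xi_\nu(s)$ and $r_\nu=\rho_\nu(x_\nu)$. State $\nu$ has a marker in $[x_\nu-\eta r_\nu,x_\nu]$ and another in $[x_\nu+\eta r_\nu,x_\nu+3\eta r_\nu]$. By (6) and (9), their threads are candidates for $\gamma^-$ and $\gamma^+$ respectively. So $\gamma^\pm$ exist, and (6) gives $|\gamma^\pm_\nu(s)-x_\nu|\le3\eta r_\nu$. Tameness then yields

$$
|\gamma^\pm_\nu(\zeta)-x_\nu|\le5\eta r_\nu\qquad\text{for }\nu\in B'',\ \zeta\in\Delta(J).\tag{10}
$$

*Step 3: propagation.* We claim that each $\xi_\nu$, $\nu\in B''$, extends holomorphically to $\Delta(J)$ and satisfies

$$
|\xi_\nu-\gamma^-_\nu|\le\sigma_\nu|\gamma^+_\nu-\gamma^-_\nu|\quad\text{on }\Delta(J),\qquad\text{with }\sigma_\nu\le10.\tag{11}
$$

Let $g=\gamma^+_{\nu_0}(s)-\gamma^-_{\nu_0}(s)\ge4\delta$. By (7), on $\Delta(J)$ we have $|\xi_{\nu_0}-\gamma^-_{\nu_0}|\le13g/8$ and $|\gamma^+_{\nu_0}-\gamma^-_{\nu_0}|\ge3g/8$. So we may take $\sigma_{\nu_0}=5$.

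Suppose that (11) holds at $\nu$. By (10), the functions $\xi_\nu$ and $\gamma_\nu^\pm$ take values within $105\eta r_\nu$ of $x_\nu$. On that disc the next map $\phi$ is holomorphic, so the next state of $\xi$ extends. By the identity theorem, all three threads obey the step on $\Delta(J)$. By (3), $\phi$ multiplies distances in that disc by a factor in $\phi'(x_\nu)[1-C\eta,1+C\eta]$. The forcing cancels in differences. Thus $\sigma_\nu$ grows by at most $(1+C\eta)/(1-C\eta)$ per step. For small $c_0$, the growth over $2K$ steps is at most 2, which proves the claim.

Since $s\in J$ was arbitrary, $\xi$ is $105\eta$-tame on $J$. Cut $J$ into 315 equal parts. Schwarz's lemma, applied on the disc of radius $|J|/2$ about each $s$, shows that $\xi$ is $\eta$-tame on each part. ∎

**Theorem 5 (Upper bounds).** *For linear splines with arbitrary weights,*

$$
V(n,K)\le n^{-1-1/d}(2K)^{C}K^{\frac{d-1}4\log_2K}.
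$$

*For Beta sandwiches with weights bounded by $W<\infty$,*

$$
V(n,K)\le n^{-1-1/d}\{2K\log(Wn)\}^{C\log(2K)}.
$$

*Proof.* Consider splines and a line parallel to axis $j$. Coordinates before $j$ are constant on it. The inputs of the maps $T_j^k$ are increasing in $s$, so $KS+1$ intervals make coordinate $j$ affine at every layer. Apply Lemma 2 to coordinates $j+1,\dots,d$ in turn. Each application multiplies the number of intervals by at most $P=(2K)^CK^{\frac12\log_2K}$. Where $\tau$ is affine in $s$, the set $\{\tau\le\boldsymbol\theta\}$ is an interval. So Condition A holds with $Z=\emptyset$ and $N_j=3(KS+1)P^{d-j}$. Since $\sum_j(d-j)=d(d-1)/2$, Lemma 1 gives the first bound.

For sandwiches, let $D=C_0K\log(Wn)$ with $C_0$ large. For $\mathbf z\in[-n,n]^d$, all states are bounded by $(CW)^Kn\le e^{D/2}$. Fix an axis-parallel segment across this cube. If the earlier coordinates are tame on $J$, their states are bounded by $3e^{D/2}$ on $\Delta(J)$. The forcings of the next coordinate are then holomorphic and bounded by $e^D$ there. We may therefore apply Lemma 4 to coordinates $1,\dots,d$ in turn.

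Constraints with $|\theta_i|>e^{D/2}$ hold everywhere or nowhere on the cube. For the others, apply Lemma 3 to $f=\tau_i-\theta_i$ with $E=D$. We obtain $D^{C\log(2K)}$ intervals. By (7), on each of them every such $f$ has constant sign or satisfies $|f|\le e^{-D}$ throughout. Thus Condition A holds with $N_j=D^{C\log(2K)}$ and

$$
Z=\{\mathbf z\notin[-n,n]^d\}\cup\bigcup_i\{|\tau_i-\theta_i|\le e^{-D}\}.
$$

Since $\partial\tau_i/\partial z_i\ge(CW)^{-K}$ and $F'\le1$, we have $|Z|\le C/n$. Lemma 1 completes the proof. ∎

### 4.4 Oscillating maps

Assume Condition C. For an integer $M\ge2$, define

$$
\omega_M(x)=c_1\sum_{i=1}^M\psi\big(R(Mx-i+\tfrac12)\big)+c_2.
$$

To choose the constants, fix a compact interval $J_0$ on which $\psi$ is $C^1$ with $\psi'>0$. Choose $c_1>0$ and $c_2\in\mathbb R$ so that $c_1\psi+c_2$ maps $J_0$ onto $[-1,2]$. Then take $R$ so large that $J_0\subset(-R/2,R/2)$ and the other translates of $\psi$ are negligible in $C^1(J_0)$.

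With constants independent of $M$, the function $\omega_M$ is bounded by $C$ and is $CM$-Lipschitz. It has $M$ *branches*: disjoint subintervals of $[0,1]$, each mapped onto $[0,1]$ with $M/C\le\omega_M'\le CM$. Put

$$
g_0(x)=x,\qquad g_r=\omega_{2^r}\circ g_{r-1}.
$$

Then $g_r$ has $2^{r(r+1)/2}$ branches. The next lemma computes it with about $r2^r$ layers.

**Lemma 6.** *Let $x$ and $y$ be two coordinates, with $x$ preceding $y$. Let $A\ge C8^r$ and $|\lambda|\le A$. There are $(r+2)2^r-1$ layers, with weights bounded by $A^{6^r}$, that change only $y$ and send it to within $1/A$ of $y+\lambda g_r(x)$ for all $x\in\mathbb R$ and $|y|\le A$.*

*Proof.* For $r=0$, one affine layer is exact for all $x$ and $y$. Let $r\ge1$ and $M=2^r$. Define the affine maps $e_i(y)=R(My/A^5-i+\frac12)$, and let $\epsilon=c_1\lambda RM/A^5$. By Condition C,

$$
e_i^{-1}\circ T_\epsilon\circ e_i(y)=y+c_1\lambda\psi(e_i(y))+O(MA^{-3}).
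$$

Each such map moves $y$ by $O(A)$, and $\lambda\psi\circ e_i$ is $O(MA^{-4})$-Lipschitz. Compose the $M$ maps and add $c_2\lambda$. This uses $M+1$ layers with weights at most $A^6$, and gives

$$
y\mapsto y+\lambda\,\omega_M(y/A^5)+O(M^3A^{-3})\qquad\text{uniformly in }y\in\mathbb R.\tag{12}
$$

Now add $A^5g_{r-1}(x)$ to $y$, apply (12), and subtract $A^5g_{r-1}(x)$. For the first and last operations, use the induction hypothesis with $A^6$ in place of $A$. These operations are exact if $r=1$. If $r\ge2$, then $g_{r-1}$ is bounded, so their inputs are at most $CA^5\le A^6$ in absolute value.

The argument of $\omega_M$ is $g_{r-1}(x)+O(A^{-4})$. The total error is therefore $O(M^3A^{-3})$, which is at most $1/A$. The number of layers satisfies $K_r=2K_{r-1}+2^r+1$ with $K_0=1$, as claimed. ∎

Large weights can be traded for depth. Consider a layer $y\mapsto T(\lambda_0y+\lambda_1x+\lambda_2)$ with weights at most $H$. It can be performed by multiplying $y$ by $\lambda_0/H$, adding $(\lambda_1x+\lambda_2)/H$, multiplying by $H$, and applying $T$. With weights bounded by $W$, this takes

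$$
O(1+\log H/\log W)\quad\text{layers}.\tag{13}
$$

We next show that oscillation forces a large variance for every scrambled net.

**Lemma 7.** *Let $1\le p\le d$, $Q\ge2$ and $N_1,\dots,N_p\ge1$. Let $\chi$ be a measurable function of $\mathbf u_{1:p}$, and let $U\subset(0,1)^p$ have volume at least $1/Q$. Suppose that, for every $\mathbf u\in U$:*

- *$|\chi(\mathbf u)|\le Q$, and the box $\prod_j[u_j\pm1/(QN_j)]$ lies in the cube;*
- *on this box, $\chi$ is $C^1$ and $N_j/Q\le\partial_j\chi\le QN_j$ for all $j$.*

*Let $\tilde\chi$ be within $\delta=Q^{-C_1}/n$ of $\chi$ outside a subset of $(0,1)^d$ of volume $\delta$, where $C_1$ is a large constant. Then for some $\theta\in[-2Q,2Q]$,*

$$
\mathrm{Var}_n(\mathbf 1\{\tilde\chi\le\theta\})\ge Q^{-C}n^{-1}\min\{1,(N_1\cdots N_p/n)^{1/p}\}.
$$

*Proof.* Put $\eta=(pQ)^{-1}\min\{1,(N_1\cdots N_p/n)^{1/p}\}$. Choose $\mathbf k$ with $\eta/(bN_j)<b^{-k_j}\le\eta/N_j$. Cells of this level have volume at most $1/n$, so each contains at most $b^t$ points.

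Consider (1) with $v=1{:}p$ at the levels $\mathbf k+\ell\mathbf 1$, for $0\le\ell<b^t$. The product for a pair $i\ne i'$ is 0 if the points lie in different cells. It is 1 if they share a cell of the next level. Otherwise it is at least $-1$. The last case occurs for at most one $\ell$, and for at most $n(b^t-1)$ ordered pairs. Adding the diagonal terms gives

$$
\sum_{0\le\ell<b^t}\Gamma_{1:p,\,\mathbf k+\ell\mathbf 1}\ge b^t-(b^t-1)=1.\tag{14}
$$

Fix one of these levels and a cell $\mathcal C$ meeting $U$. Let $\theta_0$ be the value of $\chi$ at its lower corner, so that $|\theta_0|\le Q+1$. In rescaled coordinates $\mathbf w\in[0,1)^p$ on the cell,

$$
c\eta Q^{-1}\|\mathbf w\|_1\le\chi-\theta_0\le\eta Q\|\mathbf w\|_1.
$$

Take $\theta-\theta_0$ between $c\eta/(4bQ)$ and $c\eta/(2bQ)$, with the same $c$. Then $\{\chi\le\theta\}\cap\mathcal C$ lies in the corner subcell $[0,1/b)^p$ and has volume at least $Q^{-C}|\mathcal C|$. The projection of $\mathbf 1\{\chi\le\theta\}$ on the Haar function $\mathbf 1_{\mathcal C}\prod_j(b\mathbf 1\{w_j<1/b\}-1)$ therefore has squared norm at least $Q^{-C}|\mathcal C|$.

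These Haar functions have disjoint supports, of total volume at least $1/Q$. Summing over cells, integrating over $\theta$, and using (1) and (14), we obtain

$$
\int_{-2Q}^{2Q}\mathrm{Var}_n(\mathbf 1\{\chi\le\theta\})\,d\theta\ge Q^{-C}\eta/n.
$$

On the other hand,

$$
\int_{-2Q}^{2Q}\|\mathbf 1\{\chi\le\theta\}-\mathbf 1\{\tilde\chi\le\theta\}\|_2^2\,d\theta\le5Q\delta.\tag{15}
$$

By (2), $\mathrm{Var}_n(\tilde h)\ge\frac12\mathrm{Var}_n(h)-C\|h-\tilde h\|_2^2/n$. Since $\eta\ge1/(pQn)$, a large $C_1$ preserves the integrated lower bound for $\tilde\chi$. Some $\theta$ attains at least the average. ∎

**Theorem 8 (Lower bound).** *For either family and any integer $r\ge0$,*

$$
V(n,K)\ge C^{-r-1}n^{-1}\min\{1,\ n^{-1/d}\,2^{(d-1)r^2/4}\}
$$

*in each of the following cases: (i) $r=0$; (ii) $W=\infty$ and $K\ge d(r+2)2^r$; (iii) $K\ge C13^r\log n$.*

*Proof.* Let $N=2^{r(r+1)/2}$ and $H=C^{r+1}$. The function $g_r$ is $HN$-Lipschitz, and $g_r'\ge N/H$ on each of its $N$ branches. Each branch has length at least $1/(HN)$. Define

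$$
\chi_1=z_1,\qquad \chi_{j+1}=z_{j+1}+g_r(\chi_j)\quad(1\le j<d).
$$

Let $U$ be the set of $\mathbf u$ for which every $\chi_j$ lies in the middle third of a branch. The map $\mathbf z\mapsto(\chi_1,\dots,\chi_d)$ is a volume-preserving bijection, and $\|\mathbf z\|_\infty\le1$ on $U$. Hence $|U|\ge H^{-C}$.

Put $N_j=N^{d-j}$, and let $Q$ be a large constant power of $H$. Starting in $U$, change each $u_j$ by at most $1/(QN_j)$. Then $\chi_i$ changes by at most $CH^dN^{i-d}/Q$, which is less than $1/(3HN)$ for $i<d$. So $\chi_1,\dots,\chi_{d-1}$ stay in their branches, and

$$
\frac{\partial\chi_d}{\partial u_j}=G'(u_j)\prod_{i=j}^{d-1}g_r'(\chi_i)\in[N_j/Q,\ QN_j].
$$

Thus $\chi_d$ satisfies the hypotheses of Lemma 7 with $p=d$ and $(N_1\cdots N_d)^{1/d}=N^{(d-1)/2}$.

Apply Lemma 6 with $\lambda=1$ to the coordinate pairs $(1,2),\dots,(d-1,d)$ in turn. The resulting map satisfies $|\tau_d-\chi_d|\le d(HN)^d/A$ when $\|\mathbf z\|_\infty\le A$. The remaining set has volume at most $C/A$. With $A=(2^{r^2+1}n)^C$, Lemma 7 applies to $\tilde\chi=\tau_d$ and gives the stated bound.

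The depth is at most $d(r+2)2^r$, which proves (ii). By (13), reducing the weights to 2 multiplies the depth by $O(6^r\log A)$. This proves (iii), since $(r+2)(r^2+1)12^r\le C13^r$. For $r=0$, one layer with weights at most 1 computes $\chi_d=z_1+\dots+z_d$, which proves (i). ∎

### 4.5 Error rate at large depth

The two bounds combine to give the main result.

**Theorem 9 (Critical depth).** *Let $n=b^m\to\infty$. The terms $o(1)$ below are uniform in $K\ge1$, in $W$ over the stated range, and in the $(t,m,d)$-net.*

*(a) For Beta sandwiches with either base and $2\le W\le n$,*

$$
n^{-1-o(1)}\min\{1,n^{-1/d}K^{c\log K}\}\ \le\ V(n,K)\ \le\ n^{-1+o(1)}\min\{1,n^{-1/d}K^{C\log K}\}.
$$

*(b) For linear splines with $W=\infty$,*

$$
V(n,K)=n^{-1+o(1)}\min\big\{1,\ n^{-1/d}K^{\frac{d-1}4\log_2K}\big\}.
$$

*(c) Suppose instead that each $L^k$ may be either lower or upper triangular. For either family, $2\le W\le n$ and $\varepsilon>0$, we have $V(n,K)\ge n^{-1-\varepsilon}$ for all large $n$ whenever $K\ge C_\varepsilon(\log n)^2/\log W$.*

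*Proof.* In (a) and (b), all the minima equal 1 once $\log K$ reaches a suitable multiple of $\sqrt{\log n}$. Since $V$ is nondecreasing in $K$ and at most $C/n$, we may assume $\log K=O(\sqrt{\log n})$. Fixed powers of $2K$ are then $n^{o(1)}$.

The upper bounds follow from Theorem 5. In (a) we use $\log K\log\log n\le(\log K)^2+(\log\log n)^2$.

For the lower bound in (a), use Theorem 8(i) if $K\le(\log n)^3$, since then $K^{\log K}=n^{o(1)}$. Otherwise use Theorem 8(iii) with $r=\lfloor\frac12\log_{13}K\rfloor$. For (b), take the largest $r$ with $d(r+2)2^r\le K$, or $r=0$ if there is none. Then $r=\log_2K-O(\log\log n)$, so $r^2=(\log_2K)^2-o(\log n)$. Theorem 8 gives the claim.

For (c), fix $M\ge2$. Let $r=\lceil\log_Mn\rceil$ and $A=n^C$, with $n\ge M$. Multiply $y$ by $A^{-2}$, add $A^5x$, apply (12) with $\lambda=1$, and subtract $A^5x$. The derivation of (12) holds for any $M$ with $A\ge CM^3$. These $M+4$ layers replace any $|y|\le A$ by $\omega_M(x)+O(1/A)$.

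Because both triangular forms are allowed, the first two coordinates can now exchange roles. Repeat the operation $r$ times, exchanging them each time. When $|z_1|,|z_2|\le A$, one coordinate ends within $(CM)^r/A$ of the $r$-fold iterate $\chi=\omega_M^{\circ r}(z_1)$.

Apply Lemma 7 with $p=1$, $N_1=M^r\ge n$, $Q=C^{r+1}$, and $U$ given by the middle thirds of the branches. It yields $V\ge C^{-r-1}/n$, where $C$ does not depend on $M$. This exceeds $n^{-1-\varepsilon}$ when $M=M(\varepsilon)$ and $n$ are large. By (13), the depth is at most $C_\varepsilon(\log n)^2/\log W$. ∎

Thus Liu's maps have worst-case variance $n^{-1-1/d+o(1)}$ whenever $\log K=o(\sqrt{\log n})$. They keep a polynomial advantage over Monte Carlo up to depth $\exp(c\sqrt{\log n})$, and can lose it at depth $\exp(C\sqrt{\log n})$. For splines the advantage ends at

$$
\log_2K\sim2\sqrt{\frac{\log_2n}{d(d-1)}}.
$$

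If the ordering may be reversed, part (c) with $W=n$ shows that $O(\log n)$ layers suffice to reduce the advantage below any fixed power of $n$. For splines this order is also necessary, by Lemma 1 and the elementary bound of $(dS+1)^K$ affine pieces on a line.

## 5 Practical considerations

### 5.1 Smooth integrands and moments

The upper bounds are not confined to indicators. Suppose that $f$ is a mixture of the functions $\mathbf 1\{\mathbf x\le\boldsymbol\theta\}$, with a signed mixing measure of total variation at most 1. Minkowski's inequality gives $\mathrm{Var}_n(f\circ\tau)\le V(n,K)$.

For means, write $x_j=\int(\mathbf 1\{\theta\ge0\}-\mathbf 1\{x_j\le\theta\})\,d\theta$. Suppose that $\Pr(|\tau_j(\mathbf u)|\ge a)\le2e^{-a}$ for all $a>0$. Use $V$ for $|\theta|\le2\log n$ and (2) for the remaining $\theta$. Since $V\ge cn^{-2}$ by Theorem 8(i), this gives $\mathrm{Var}_n(\tau_j)\le CV(n,K)(\log n)^2$.

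Conversely, the lower bounds in Theorem 9(a) and (b) hold for the single smooth function $f(\mathbf x)=\Phi(-x_d)$, at the cost of $O(\log n)$ extra layers. Append the map $x_d\mapsto A(x_d-\theta)$ with $A=n^C$. Replacing $\mathbf 1\{\tilde\chi\le\theta\}$ by $\Phi(A(\theta-\tilde\chi))$ changes the bound (15) only to $O(Q\delta+1/A)$.

In particular, take $r=0$. Some map of depth $O(\log n)$ with $W=2$ then has RMSE at least $cn^{-1/2-1/(2d)}$ for this $f$. So for $\varepsilon<\frac12-\frac1{2d}$, the constant in an $O(n^{-1+\varepsilon})$ bound must grow at least exponentially in $K$, as stated in the introduction.

### 5.2 Scope of the guarantee

Flows commonly permute their variables between layers to gain flexibility (Papamakarios et al., 2021). Theorem 9 shows what this gives up for RQMC in the worst case. It does not say that training finds the oscillating maps. The constants are large and depend on $d$, so the theorem should not be used to choose $K$ at small sample sizes.

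The map is assumed to be trained independently of the scramble used for integration. The results concern expectations under the distribution of $\tau(\mathbf u)$, and importance weights are not covered. For Beta sandwiches we have determined the order of the exponent but not its leading constant. We also do not know whether the logarithmic dependence on $W$ in Theorem 5 can be removed.

## References

Andral, C. (2024). Combining normalizing flows and quasi-Monte Carlo. arXiv:2401.05934.

Bennett, C. H. (1973). Logical reversibility of computation. *IBM Journal of Research and Development*, 17(6):525–532.

Carstensen, P. J. (1983). *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*. PhD thesis, University of Michigan.

Chen, J. and Yu, Y. (2026). Diffusion quasi-Monte Carlo. arXiv:2608.11055.

Duren, P. L. (1983). *Univalent Functions*. Springer.

Gajjar, K. and Radhakrishnan, J. (2019). Parametric shortest paths in planar graphs. arXiv:1811.05115.

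Gusfield, D. (1980). *Sensitivity Analysis for Combinatorial Optimization*. PhD thesis, University of California, Berkeley.

He, Z. and Wang, X. (2015). On the convergence rate of randomized quasi-Monte Carlo for discontinuous functions. *SIAM Journal on Numerical Analysis*, 53(5):2488–2503.

Liu, S. (2024). Transport quasi-Monte Carlo. arXiv:2412.16416.

Montúfar, G., Pascanu, R., Cho, K., and Bengio, Y. (2014). On the number of linear regions of deep neural networks. In *Advances in Neural Information Processing Systems*, 27.

Owen, A. B. (1995). Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences. In *Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing*, pages 299–317. Springer.

Owen, A. B. (1997). Monte Carlo variance of scrambled net quadrature. *SIAM Journal on Numerical Analysis*, 34(5):1884–1910.

Owen, A. B. (1998). Scrambling Sobol' and Niederreiter–Xing points. *Journal of Complexity*, 14(4):466–489.

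Owen, A. B. (2006). Halton sequences avoid the origin. *SIAM Review*, 48(3):487–503.

Papamakarios, G., Nalisnick, E., Rezende, D. J., Mohamed, S., and Lakshminarayanan, B. (2021). Normalizing flows for probabilistic modeling and inference. *Journal of Machine Learning Research*, 22(57):1–64.

Raghu, M., Poole, B., Kleinberg, J., Ganguli, S., and Sohl-Dickstein, J. (2017). On the expressive power of deep neural networks. In *International Conference on Machine Learning*.

Telgarsky, M. (2016). Benefits of depth in neural networks. In *Conference on Learning Theory*.

Yomdin, Y. (1991). Local complexity growth for iterations of real analytic mappings and semicontinuity moduli of the entropy. *Ergodic Theory and Dynamical Systems*, 11:583–602.

Zeng, Z. and Chen, J. (2026). Flow matching transport for quasi-Monte Carlo integration. arXiv:2601.01072.
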